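# GENERIC SMOOTH CONSTRAINT NETWORKS: IDENTIFYING HIDDEN STRUCTURE FROM THE OBSERVED RELATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A device is usually seen through a few of its variables, and what we learn is which combinations of their values can occur. We ask how much of the device's interior is fixed by this relation. For networks of smooth equations with generic Taylor coefficients we give a complete answer, allowing any number of hidden variables and any pattern of feedback. Two schemes can produce the same generic relation near an operating point if and only if they become isomorphic under an explicit polynomial-time reduction. When models are ranked by the differential identities they impose, such a relation therefore has a single minimal model, up to this reduction. For generic circuits without redundant or nested parts, we determine exactly which arrows are common to all the smallest minimal causal models.

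## 1. Introduction

Consider a sealed box with three knobs and three dials. Inside it, the signals pass through a hundred layers of three gates, each gate being a smooth function of two neighboring signals in the layer before. From outside we see only a relation among six numbers. The relation is locally invertible, so the dials determine the knobs as surely as the knobs determine the dials, and it carries no probabilities whose independencies could be tested. Yet if the gates are generic, an arbitrarily small piece of this relation around the operating point gives the box away. All its simplest explanations agree on the number of hidden signals, on how they are joined, and on the direction of every gate from the third layer on.

Dechter and Pearl [1991] proposed that causal direction can be a property of a bare relation: an arrow is intrinsic if it appears in every minimal model. They illustrated the idea on a table of four rows. They also noted that the probabilistic theory [Verma and Pearl, 1990; Pearl and Verma, 1991] has conditions under which one need not search through the minimal models, and they asked for a relational counterpart. Behind their question lies an older difficulty. The causal ordering of Simon [1953] is computed from the way the equations are written, whereas one set of solutions can be described by many systems of equations. Once hidden variables are admitted, there is no bound even on the size of these rival descriptions.

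This paper settles the identification problem for smooth equations over the reals. Our only condition on the mechanisms is **genericity**: their Taylor coefficients should obey no accidental algebraic identity (Section 2). Some parts of a network leave no trace on the observed variables, and we give a procedure that removes them. The main theorem says that everything left is determined by the observed relation (Section 3). From it we derive a description of all minimal models, an optimality theorem that holds against non-generic rivals too, and a version for random polynomial circuits over large prime fields. Section 4 turns the recovered structure into arrows.

The closest results restrict the mechanisms or the topology. Dai et al. [2026] characterize equivalence under arbitrary hidden variables and cycles, for linear mechanisms with independent non-Gaussian noise. Kong et al. [2023] identify nonlinear hierarchies in which each hidden variable has two pure children. Fefferman [1994] reconstructs generic layered networks with a fixed activation function. For unrestricted smooth gates, the functions computed by trees with distinct inputs have been characterized [Leontief, 1947; Farhoodi et al., 2019]. Filom et al. [2020] show that any circuit whose gates have fewer inputs than the circuit itself imposes some differential identities, but they do not determine which circuits these identities tell apart. Our theorem restricts neither the topology nor the functional form, and it uses no noise.

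Several tools are borrowed. The combinatorics of schemes is that of transversal matroids [Ingleton and Piff, 1973]. Without hidden variables, our uniqueness statement amounts to the uniqueness of maximal presentations [Bondy, 1972], and first derivatives suffice. Passing from a superposition to its linearization is an idea from work on Hilbert's thirteenth problem [Vitushkin and Henkin, 1967]. Expressing algebraic independence through derivations is familiar from [Ax, 1971]. All proofs are collected in the Appendix.

## 2. Definitions and Preliminaries: Schemes and Generic Relations

**Definition 1 (Scheme):** A **scheme** $H$ consists of a finite set $W$ of real variables and a finite list $(S_e)_{e\in E}$ of subsets of $W$, called **components**. The variables are divided into **observed** ones, $V$, and **hidden** ones, $L$. Components may repeat. We require that they can be matched to distinct variables they contain. All schemes under comparison have the same $V$, and an **isomorphism** may rename hidden variables and reorder components.

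**Definition 2 (Specification and Model):** A **specification** $f$ on $H$ is a system of smooth equations $f_e(x_{S_e})=0$ near a common solution, the operating point, which we place at the origin. Let $J$ be its Jacobian. We call $f$ **regular** if $J(0)$ has rank $|E|$ and its hidden columns have the largest rank the scheme permits. By the constant rank theorem, the solutions near the origin then project onto a submanifold of $\mathbb R^V$. This is the **observed relation** of $f$; two relations are equal if they agree near the origin. The scheme $H$ is a **model** of $\rho$ if $\rho$ is the observed relation of some regular specification on $H$.

**Definition 3 (Genericity):** A specification is **generic** if the Taylor coefficients of positive order of all the $f_e$, taken together, are algebraically independent over $\mathbb Q$. Such a specification is regular, and we call its observed relation **generic for** $H$.

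There are only countably many identities to avoid. Hence genericity holds with probability one whenever each finite set of coefficients has a joint density.

For a directed acyclic graph (dag) $D$, let $scheme(D)$ have one component for each non-root node, namely its **family**, which consists of the node and its parents. A **circuit** on $D$ makes each non-root a smooth function, or gate, of its parents. Roots may be hidden.

**Lemma 1:** If the Taylor coefficients of positive order of the gates are algebraically independent, then the observed relation of the circuit is generic for $scheme(D)$.

**Definition 4 (Rank and Closure):** Let $\nu(B)$ be the size of a largest matching between components and variables of $B$. The **rank** of $A\subseteq W$ is
$$r(A)=|A|-|E|+\nu(W-A).$$
Its **closure** is $cl(A)=\{w: r(A\cup\{w\})=r(A)\}$, and $A$ is **closed** if $cl(A)=A$.

The rank counts the degrees of freedom of $x_A$ under a generic specification, and the closure contains the variables that $x_A$ determines. In a dag, $r(A)$ is the largest number of vertex-disjoint paths from the roots to $A$ [Ingleton and Piff, 1973]. For closed $A$, Lemma 3 of the Appendix gives
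$$r(A)=|A|-|\{e:S_e\subseteq A\}|.\tag{1}$$

## 3. Uncovering the Hidden Scheme

**Task 1: (reduction)** Given a scheme, remove the distinctions that its generic relations cannot reflect.

**Definition 5 (Blocks):** A **block** $(E_0,L_0)$ is a nonempty set of components together with a set of variables to which they can be perfectly matched. Its **scope** is the union of these components. The block is **removable** if $L_0$ is hidden and every component outside $E_0$ that meets $L_0$ contains the whole scope.

Intuitively, a removable block performs a computation that each of its users could have performed alone.

**Procedure reduce** $(H)$
1. Replace every component by its closure.
2. If there is a removable block $(E_0,L_0)$, delete the components $E_0$, erase the variables $L_0$ everywhere, and go to step 1.
3. Delete the hidden variables that occur in no component, and return the result.

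A scheme that this procedure leaves unchanged is called **reduced**.

**Theorem 1:** Procedure reduce can be executed in polynomial time, and $H$ and $reduce(H)$ have the same generic relations.

**Example 1:** Let $U=g(A,B)$ be hidden, and let $Y=h(U,B,C)$. Step 1 adds $A$ to the second component. The first component and $U$ then form a removable block, and only $\{A,B,C,Y\}$ remains. If instead $Y=h(U,C)$, the scheme is already reduced.

**Task 2: (equivalence)** Determine when two schemes can produce the same generic relation.

Our main result is that reduction accounts for all the ambiguity.

**Theorem 2:** For any two schemes $H$ and $H'$, the following are equivalent:

i). Some relation is generic for both.

ii). They have the same generic relations.

iii). $reduce(H)$ and $reduce(H')$ are isomorphic.

Moreover, suppose that generic specifications on two reduced schemes have the same observed relation. Then the isomorphism can be chosen so that the variables of corresponding components are formal power series in one another. If a hidden variable is the only variable common to all the components containing it, then its counterpart is an invertible power series in it alone.

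The last statement identifies the hidden quantities themselves, up to a change of scale. For analytic specifications the series converge.

We next allow the rival explanation to be non-generic. Dechter and Pearl rank models by inclusion between the sets of relations they express. We use the algebraic version of this order, in which a model is judged by the identities it imposes.

**Definition 6 (Laws and Preference):** A **law** is a pair $(I,P)$, where $I\subseteq V$ and $P$ is an integer polynomial in the Taylor coefficients of $x_{V-I}$ as functions of $x_I$. A relation **violates** the law if it is the graph of a smooth function of $x_I$ whose coefficients make $P$ nonzero. Otherwise it **obeys** the law. The laws of $H$ are those obeyed by every relation that $H$ models. We write $H\le H'$ if every law of $H'$ is a law of $H$. A model of $\rho$ is **minimal** if no model of $\rho$ lies strictly below it.

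For instance, the second scheme of Example 1 has the law $Y_AY_{BC}=Y_BY_{AC}$, where subscripts denote derivatives.

**Theorem 3:** Let $\rho$ be generic for $H$. Then $H\le H'$ for every model $H'$ of $\rho$. The minimal models of $\rho$ are exactly the schemes whose reduction is isomorphic to $reduce(H)$.

Among schemes of bounded size, finitely many laws therefore suffice to name the reduced scheme. This carries the result over to finite tables.

**Corollary:** Fix $s$ and $I\subseteq V$. For every sufficiently large $q$, and every prime $p$ sufficiently large in terms of $s$ and $q$, there is a rule with the following property. Let $D$ be any dag with at most $s$ nodes and root set $I$, and let its gates be independent, uniformly random polynomials of degree at most $q$ over $\mathbb F_p$. Given only the table of the observed variables, the rule returns $reduce(scheme(D))$ with probability $1-O_s(1/p)$.

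One may prefer to measure simplicity by counting mechanisms. For the following class of schemes, with components of equal size, this selects the same model.

**Definition 7 (Plain schemes):** A scheme is **plain** if it is reduced and no component is contained in, or repeats, another. A dag is plain if its scheme is.

**Lemma 2:** Suppose the roots and sinks of a dag are observed. Suppose also that, for every family with parent set $P$, we have $r(P)=|P|$, and $r(P\cup\{w\})=|P|+1$ for all $w$ outside the family. Then the dag is plain.

**Theorem 4:** Let $\rho$ be generic for a plain scheme $H$ whose components all have $k+1$ variables. Let $H'$ be any model of $\rho$ whose components have at most $k+1$ variables. Then $H'$ has at least as many components as $H$. If it has equally many, it is isomorphic to $H$, apart from hidden variables that occur in no component.

In particular, a generic plain circuit of $k$-input gates cannot be shortened by even one gate, however the smooth $k$-input gates of the replacement are designed.

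## 4. Finding the Causal Directions

A generic equation can be solved locally for any one of its variables, so a single mechanism has no preferred output. Direction must come from the way the mechanisms fit together.

**Definition 8 (Intrinsic arrows):** A dag is a **minimal causal model** of $\rho$ if its scheme is a minimal model of $\rho$. It is **lean** if it has the fewest variables among such dags. An arrow is **intrinsic** if it appears in all lean minimal causal models, with hidden variables identified by isomorphism.

Leanness is needed because any variable can be made the child of a hidden copy of itself, which then takes over all its other connections.

**Task 3:** Given the scheme $H$ of a plain dag, find the intrinsic arrows of its generic relations.

Following Dechter and Pearl, call a variable **lonely** if it occurs in only one of the remaining components. Their procedure build-dag-3 repeatedly removes a component with a lonely variable and makes that variable its output. We run the same process while holding one component back.

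**Procedure find-outputs** $(H,S)$
1. While some component other than $S$ contains a lonely variable, remove that component.
2. Return the variables of $S$ that are now lonely.

**Theorem 5:** Let $\rho$ be generic for the scheme $H$ of a plain dag $D$.

i). Up to renaming hidden variables, the lean minimal causal models of $\rho$ are exactly the dags whose scheme is $H$.

ii). A variable is the output of the component $S$ in some such dag iff find-outputs$(H,S)$ returns it. Thus the arrows that $D$ assigns to $S$ are intrinsic whenever a single variable is returned.

iii). The arrows into $Y$ are intrinsic whenever each root ancestor of $Y$ has at least two children among $Y$ and its ancestors.

iv). An individual arrow $X\to Y$ is intrinsic iff the following process cannot remove all components: repeatedly remove a component with a lonely variable, never using $Y$ as that variable in a component that contains $X$.

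Part (iii) says that reconvergent fan-out is enough to fix a direction.

**Example 2:** Let $X_{t+1,i}$ have parents $X_{t,i}$ and $X_{t,i+1}$, where $i$ is taken modulo $n\ge3$. Only layer $0$ and the last layer are observed. To apply Lemma 2, we trace disjoint paths back to the roots from $X_{t,i}$, $X_{t,i+1}$ and a node $w$ outside their family.

- If $w$ lies in layer $t$ or later, it has a path back to a third node of layer $t$. The three paths then follow their columns.
- If $w$ lies earlier, the first two paths follow their columns until they are about to enter the layer of $w$. They can enter it at any two of the columns $i,i+1,i+2$, and so can avoid $w$.

Hence the dag is plain. Every node in layer $n$ or later descends from all of layer $1$, so the arrows into it are intrinsic by (iii). The case $n=3$ is the box of the Introduction.

**Task 4:** Given a generic relation, find its reduced scheme.

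Suppose there are no hidden variables and each component has at most $k+1$ variables. The tangent space of $\rho$ gives the rank function, and each reduced component is the closure of at most $k$ variables. Going through these closures in order of size, we read their multiplicities from (1); this is the recursion of Mason [1972]. It takes $|V|^{O(k)}$ exact arithmetic operations. Together with Theorem 5, it finds the intrinsic arrows of a fully observed plain circuit of bounded fan-in without examining its minimal models.

With hidden variables and a bound on their number, Theorem 3 shows that finitely many tests suffice. We do not have an efficient algorithm for this case.

## 5. Conclusions

For generic smooth equations, the observed relation determines the network behind it, including hidden variables and feedback, up to a reduction that can be computed in polynomial time. Genericity thus gives the relational framework what stability gives the probabilistic one, a single equivalence class of minimal models. For plain circuits, the arrows common to the lean members of that class can be read from the scheme in polynomial time. Since no frequencies enter the argument, the conclusions are unaffected by dependence among the roots, or by selection that preserves the relation near the operating point.

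The results concern exact relations and equality constraints. They do not cover arbitrary finite tables, and they give no bound on the measurement precision required. The main question left open is for which networks the hidden scheme can be recovered efficiently.

## Appendix: Proofs

### A.1 Linear dependencies

Under a generic specification, every submatrix of $J(0)$ has rank equal to the size of a largest matching between its rows and columns. The same holds for $J$ over the field of fractions used in A.3, and this subsection applies in both settings.

Call a vector $\mu$ indexed by $W$ a **dependency** if $\sum_w\mu_w\,dx_w=0$ on the solution set. The dependencies are the vectors $\lambda J$, and $\lambda$ is unique. Counting those supported in $A$ shows that
$$N_A=\operatorname{span}\{dx_w:w\in A\}$$
has dimension $r(A)$. Hence $cl(A)=\{w:dx_w\in N_A\}$. We write $N_e$ for $N_{S_e}$.

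**Lemma 3:** If $A$ is closed and $\lambda J$ is supported in $A$, then $\lambda$ is supported on components contained in $A$. Consequently (1) holds.

*Proof.* We show that the rows of the other components are independent on the columns $W-A$. If not, take a minimal dependent set $E_1$ of them. Its rank on these columns is $|E_1|-1$. It meets at least one variable $w$ outside $A$, and by Hall's theorem it meets at most $|E_1|-1$ such variables. So it has full column rank on the variables it meets there. Some combination of its rows therefore equals the unit vector of $w$ on $W-A$. This gives $dx_w\in N_A$, a contradiction. □

### A.2 Reduction

*Proof of Lemma 1.* Replace each equation $x_y-g=0$ by $f=(x_y-g)h=0$, where $h$ is a convergent series in the variables of the family, with fresh algebraically independent coefficients. The coefficients of $f$ of orders $1,\dots,m$ are as many as those of $g$ of orders $1,\dots,m$ together with those of $h$ of orders $0,\dots,m-1$. The latter are rational functions of the former, by solving for $x_y$ and dividing. Comparing transcendence degrees shows that the new specification is generic. □

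**Lemma 4:** Let $(E_0,L_0)$ be a block, and let $e\notin E_0$ be a component containing its scope. Replacing $S_e$ by $S_e-L_0$, or the reverse, preserves the matching requirement, the rank function and the generic relations.

*Proof.* Fix generic equations for the components other than $e$, and let $K$ be the field generated by their coefficients. Solve the equations $E_0$ as $x_{L_0}=\psi(x_{S_e-L_0})$, and put $y=x_{L_0}-\psi$. Write $f_e$ in the coordinates $(x_{S_e-L_0},y)$, and let $f_e^-$ be its restriction to $y=0$. Exchanging $f_e$ for $f_e^-$ changes neither the solutions nor the row space of $J(0)$.

The change of coordinates acts on the coefficients of orders $1,\dots,m$ by an invertible linear map over $K$. It therefore preserves algebraic independence over $K$, and a generic $f_e$ yields a generic $f_e^-$. Conversely, a generic $f_e^-$ extends to a generic $f_e$ if we add a convergent series of the monomials involving $y$, with fresh independent coefficients. The equality of row spaces gives the claims about matching and rank. □

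*Proof of Theorem 1.* For step 1, let $L_0=cl(S_e)-S_e$ be nonempty. Each $w\in L_0$ occurs in a dependency supported in $S_e\cup\{w\}$. By Lemma 3, the components inside $cl(S_e)$ therefore have full column rank on $L_0$. Some of them form a block with $L_0$, and $e$ is not among these. Lemma 4 lets us enlarge $S_e$ to $cl(S_e)$. Since ranks are preserved, we may treat the components one after another.

For step 2, Lemma 4 erases $L_0$ from all components outside $E_0$. The equations $E_0$ then merely define hidden variables that nothing else uses. Deleting them, or adding fresh generic ones, does not affect the observed relation. Step 3 is clearly harmless.

Closures are computed by matching, and step 2 succeeds at most $|L|$ times. It remains to find removable blocks. Sort the components by size. For each hidden $u$, and each final segment $Q$ of the sorted list of components containing $u$, define:

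- $C$, the intersection of the members of $Q$, with $C=W$ if $Q$ is empty;
- $E^*$, the components outside $Q$ that are contained in $C$;
- $L^*$, the hidden variables that occur in $E^*$ and in no component outside $Q\cup E^*$.

Call a nonempty $L_0\subseteq L^*$ **tight** if it meets at most $|L_0|$ members of $E^*$. By Hall's theorem, a set contains a tight subset iff, after duplicating some one of its variables, it cannot be matched into $E^*$. So a minimal tight set can be found in polynomial time. By minimality and Hall's theorem, it is perfectly matched to the members of $E^*$ that it meets. This block is removable, because every other component meeting it belongs to $Q$.

Conversely, let $(E_0,L_0)$ be removable and pick $u\in L_0$. Let $Q$ consist of the components outside $E_0$ that meet $L_0$. Each contains every member of $E_0$. After exchanging identical components if necessary, $Q$ is thus a final segment of the list for $u$. The set $L_0$ is tight for this choice, so the search succeeds. □

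Taking $Q$ empty shows that, in a reduced scheme, every nonempty set of hidden variables meets more components than it has members. By Hall's theorem, the hidden columns of $J$ remain independent when any one row is deleted. We record the consequence.

**(R)** In a reduced scheme, $r(V)=r(W)$, and for every $e$ there is a dependency $\lambda J$ supported in $V$ with $\lambda_e\ne0$.

### A.3 Perturbing one mechanism

Let $H$ be reduced. We now allow **formal** generic specifications, in which the $f_e$ are power series without constant term whose complex coefficients are algebraically independent. By (R), we can choose $I\subseteq V$ with $|I|=r(I)=r(W)=d$. Solving the equations makes each $x_w$ an element of $R=\mathbb C[[x_I]]$. Let $F$ be the field of fractions of $R$. From now on $J$ is a matrix over $F$, and $N_A\subseteq F^d$.

Let $O_A\subseteq R$ be the ring of power series in $x_A$. Some $r(A)$ variables of $A$ have independent differentials at the origin, and so form part of a coordinate system. It follows that
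$$O_A=\{\varphi\in R:d\varphi\in N_A\}.\tag{2}$$

A derivation $\delta$ of the field $\mathbb C$ acts on power series coefficient by coefficient. Put $\xi_w=\delta x_w$. For a series $g$ in the variables $W$, let $g^\delta\in R$ be obtained by applying $\delta$ to the coefficients of $g$ and then substituting the $x_w$. The chain rule reads
$$\delta[g(x)]=g^\delta+\nabla g\cdot\xi.\tag{3}$$
Applying it to the equations $f_e(x)=0$ gives, for every dependency $\mu=\lambda J$,
$$\mu\cdot\xi=-\sum_e\lambda_ef_e^\delta.\tag{4}$$

A derivation of $\mathbb C$ can be prescribed freely on an algebraically independent set. So we may make one $f_e^\delta$ equal to any series in $x_{S_e}$ without constant term, while all the others vanish.

**Lemma 5:** Fix $\lambda\in F^E$, elements $c_1,\dots,c_s\in F$ and subspaces $N_1,\dots,N_s\subseteq F^d$, with $s\ge1$. Suppose that for every derivation $\delta$ there are $h_i\in R$ with $dh_i\in N_i$ and
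$$\sum_e\lambda_ef_e^\delta=\sum_ic_ih_i.$$
Then, whenever $\lambda_e\neq0$, the space $N_{S_e}$ is contained in one of $N_1,\dots,N_s$.

*Proof.* Suppose it is contained in none. A complex vector space is not a finite union of proper subspaces. So some $\mathbb C$-linear combination $z$ of the variables of $S_e$ has $dz(0)\ne0$ and $dz\notin N_i$ for all $i$. Perturbing $f_e$ alone, we obtain for every $k\ge1$ an expression
$$z^k=\sum_iy_{i,k},\qquad y_{i,k}=(c_i/\lambda_e)\,h_{i,k},\qquad dh_{i,k}\in N_i.$$

Take $z$ as the first coordinate of $R$, with partial derivatives $\partial_1,\dots,\partial_d$. Let $\mathcal D$ be the ring of differential operators in $\partial_2,\dots,\partial_d$ with coefficients in $F$. It is left Noetherian, since its associated graded ring is a polynomial ring over $F$.

Because $dz\notin N_i$, some vector field $\partial_1+\sum_{j\ge2}a_{ij}\partial_j$ annihilates $N_i$, and hence all the $h_{i,k}$. Therefore $\partial_1y_{i,k}=B_iy_{i,k}$ for an operator $B_i\in\mathcal D$ that does not depend on $k$. By induction, $\partial_1^jy_{i,k}=B_{i,j}y_{i,k}$, where
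$$B_{i,0}=1,\qquad B_{i,j+1}=[\partial_1,B_{i,j}]+B_{i,j}B_i\in\mathcal D.$$

The vectors $b_j=(B_{1,j},\dots,B_{s,j})$ lie in the Noetherian module $\mathcal D^s$. So $b_m=\sum_{j<m}Q_jb_j$ for some $m$ and some $Q_j\in\mathcal D$. The operator $\partial_1^m-\sum_{j<m}Q_j\partial_1^j$ annihilates every $y_{i,k}$, and hence every $z^k$. Since $\mathcal D$ commutes with multiplication by $z$, this says that
$$(k)_m-\sum_{j<m}Q_j(1)\,z^{m-j}\,(k)_j=0\qquad\text{for all }k\ge1,$$
where $(k)_j$ is the falling factorial. The left side is a monic polynomial in $k$ over the field $F$, so it cannot have infinitely many roots. □

**Lemma 6:** For closed sets $A$ and $B$, $O_A\cap O_B=O_{A\cap B}$.

*Proof.* Suppose $\varphi(x_A)=\psi(x_B)$. Then $\nabla\varphi-\nabla\psi$ is a dependency $\lambda J$. By (3) and (4), $\sum_e\lambda_ef_e^\delta=\varphi^\delta-\psi^\delta$ for every $\delta$. By Lemma 5, each component in the support of $\lambda$ lies in $A$ or in $B$. Split $\lambda=\lambda^A+\lambda^B$ accordingly. The vector
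$$\nabla\varphi-\lambda^AJ=\nabla\psi+\lambda^BJ$$
is supported in $A\cap B$ and represents $d\varphi$. Now apply (2). □

### A.4 Comparing two networks

**Proposition:** Let $H$ and $H'$ be reduced schemes with formal generic specifications, solved over the same $I$, such that $x_v=x'_v$ for all $v\in V$. Then there is an isomorphism under which corresponding components have the same ring $O$.

Primes refer to $H'$. Call a closed set $A$ of $H$ **shared** if $N_A=N'_{A'}$ for a closed set $A'$ of $H'$. By (2), this is equivalent to $O_A=O'_{A'}$. The correspondence $A\mapsto A'$ is a bijection between the shared sets of the two schemes, and it preserves inclusion and rank.

The sets $W$, $cl(\emptyset)$ and $cl(\{v\})$, for $v\in V$, are shared. By Lemma 6, applied in both schemes, intersections of shared sets are shared. So every variable, and every set of variables, lies in a smallest shared set, which we call its **hull**.

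**Lemma 7:** Let $\mathcal B$ be a nonempty family of shared sets, and let $\mu=\lambda J$ be a nonzero dependency supported in their union. Suppose no component in the support of $\lambda$ is contained in a member of $\mathcal B$. Then some component in the support of $\lambda$ is shared.

*Proof.* For each $w$ in the support of $\mu$, choose $B\in\mathcal B$ containing it and write $x_w=\varphi_w(x'_{B'})$. Then $\sum_w\mu_w\nabla\varphi_w$ is a dependency of $H'$, say $\lambda'J'$. By (3), $\xi_w=\varphi_w^\delta+\nabla\varphi_w\cdot\xi'$. Multiply by $\mu_w$, sum over $w$, and use (4) in both schemes. For every $\delta$ we get
$$\sum_{e'}\lambda'_{e'}(f'_{e'})^\delta-\sum_e\lambda_ef_e^\delta=\sum_w\mu_w\varphi_w^\delta.$$

Both specifications are generic, so Lemma 5 applies to each of the two sums on the left. Choose $e$ in the support of $\lambda$ with $N_e$ maximal. Since $N_e$ lies in no $N_B$, we have $N_e\subseteq N'_{e'}$ for some $e'$ in the support of $\lambda'$. Then $N'_{e'}$ lies in no $N_B$ either, so $N'_{e'}\subseteq N_{e''}$ for some $e''$ in the support of $\lambda$. Maximality forces $N_e=N'_{e'}$. □

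*Proof of the Proposition.* We first show that every component is shared. Suppose not. Let $A$ be maximal among the hulls of unshared components, and let $E_0$ consist of the unshared components with hull $A$. Each of these is a closed proper subset of $A$. Let $\mathcal B$ consist of the shared proper subsets of $A$; it contains $cl(\emptyset)$. Let $U$ be the set of variables with hull $A$, so that $A-U$ is the union of $\mathcal B$.

The rows $E_0$ of $J$ are independent on the columns $U$, for otherwise Lemma 7 would produce a shared member of $E_0$. Hence $E_0$ forms a block with some $L_0\subseteq U$.

No variable $v\in U$ is observed. If it were, $A$ would equal $cl(\{v\})$, whose only possible closed proper subset is the shared set $cl(\emptyset)$.

Finally, consider a component outside $E_0$ that meets $L_0$. Its hull contains $A$. If it were unshared, maximality of $A$ would place it in $E_0$. So it is shared, equals its hull, and contains $A$. The block is therefore removable, contrary to $H$ being reduced. By symmetry, all components of $H'$ are shared too.

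For a shared set $A$, let $m(A)$ be the number of components equal to $A$. Let $o(A)$ and $h(A)$ be the numbers of observed and hidden variables with hull $A$. By (1),
$$r(A)=\sum_{B\subseteq A,\ B\text{ shared}}\big(o(B)+h(B)-m(B)\big).$$
The ranks agree in the two schemes, and so do the numbers $o$. Induction on $A$ gives
$$h(A)-m(A)=h'(A')-m'(A').$$

The numbers $h(A)$ and $m(A)$ cannot both be positive. Indeed, every component containing a variable with hull $A$ contains $A$, so such a variable and a component equal to $A$ would form a removable block. The same holds in $H'$. Hence $h(A)=h'(A')$ and $m(A)=m'(A')$.

Pair off hidden variables with corresponding hulls, and pair off corresponding components. A variable belongs to a component iff its hull is contained in that component, so the pairing is an isomorphism. □

*Proof of Theorem 2.* Theorem 1 shows that (iii) implies (ii), and (ii) implies (i) because generic specifications exist. If (i) holds, Theorem 1 provides generic specifications on the two reduced schemes with a common observed relation. The Proposition, applied to their Taylor series, gives (iii) and the statement about components. If $\{u\}$ is an intersection of components, Lemma 6 then gives $O_{\{u\}}=O'_{\{u'\}}$. □

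### A.5 Laws and minimal models

**Lemma 8:** A relation that is generic for $H$ obeys exactly the laws of $H$.

*Proof.* For a regular $f$, the tangent space of the observed relation consists of the vectors that the observed columns of $J(0)$ send into the span of the hidden columns. So the relation is a smooth graph over $x_I$ iff, for some $L_1\subseteq L$ of size $\nu(L)$, the columns $(V-I)\cup L_1$ of $J(0)$ form an invertible square matrix. In that case the graph is found by setting $x_{L-L_1}=0$ and solving. Its Taylor coefficients are rational functions over $\mathbb Q$ of those of $f$, with powers of the determinant as denominators.

If some regular $f$ violates $(I,P)$, then this determinant and $P$ are nonzero as rational functions. They are therefore nonzero at every generic specification. □

*Proof of Theorem 3.* Every law of a model $H'$ is obeyed by $\rho$, so it is a law of $H$ by Lemma 8. Thus $H\le H'$, and a model is minimal iff it has the same laws as $H$. If $reduce(H')\cong reduce(H)$, then $\rho$ is generic for $H'$, which is therefore such a model.

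Conversely, suppose $H'$ has the same laws as $H$. Let $f'$ be generic on $reduce(H')$, with observed relation $\rho'$. Choose $I$ so that $\rho$ is a smooth graph over $x_I$. By Theorem 1 and Lemma 8, $\rho$ and $\rho'$ violate the same laws. Taking $P=1$ shows that $\rho'$ is also a graph over $x_I$. The other laws $(I,P)$ show that the Taylor coefficients of the two graphs satisfy the same algebraic equations.

Hence some field isomorphism sends the coefficients of $\rho'$ to those of $\rho$. It extends to an embedding $\sigma$ into $\mathbb C$ of the countable field generated by the coefficients of $f'$, because $\mathbb C$ is algebraically closed and has uncountable transcendence degree. Then $\sigma f'$ is a formal generic specification whose observed series are those of $\rho$. The Proposition gives the isomorphism. □

*Proof of the Corollary.* There are finitely many dags to consider. If two of them have non-isomorphic reductions, the preceding proof shows that some $(I,P)$ is a law of exactly one. Choose such a $P$ for each pair, and let $q$ be at least the order of every coefficient involved.

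For a dag $D$, the chain rule turns $P$ into an integer polynomial $P_D$ in the Taylor coefficients of the gates. By Lemmas 1 and 8, $P_D$ is the zero polynomial iff $(I,P)$ is a law of $scheme(D)$.

If $p>q^s$, the table determines the observed variables as polynomials in $x_I$, and hence the value of each $P$ at $x_I=0$. The operating point of a gate depends only on earlier gates, and translation permutes the polynomials of degree at most $q$. So the gates' Taylor coefficients at their operating points are independent and uniform.

For large $p$, each nonzero $P_D$ remains nonzero modulo $p$, and it vanishes at a uniform point with probability at most $\deg(P_D)/p$ [Schwartz, 1980]. With probability $1-O_s(1/p)$, the tests that vanish are thus exactly those that are laws of $scheme(D)$. They determine its reduction. □

### A.6 Plain schemes

*Proof of Lemma 2.* The rank conditions say that each family is closed and has rank one less than its size. By (1), it contains no other component. The variables $L_0$ of a removable block would therefore meet only $|L_0|$ components. But they meet their own $|L_0|$ families, and also the family of a child of their topologically last member. Finally, every hidden variable occurs in its own family. □

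*Proof of Theorem 4.* Let $f$ be generic on $H$ and let $f'$ be regular on $H'$, both with observed relation $\rho$. Choose $I$, and then a set $L_1$ of hidden variables of $H'$, as in Lemma 8. Set the other hidden variables of $H'$ to zero and drop them. Passing to Taylor series makes each remaining $x'_w$ an element of $R$. Since $J'$ has full row rank, the dependencies of $f'$ are the vectors $\lambda'J'$, and (4) holds for $f'$ without genericity.

Fix $e$. By (R), there is a dependency $\mu=\lambda J$ supported in $V$ with $\lambda_e\ne0$. It also has the form $\lambda'J'$, and (4) gives
$$\sum_a\lambda_af_a^\delta=\sum_{a'}\lambda'_{a'}(f'_{a'})^\delta.$$
By Lemma 5, $N_e\subseteq N'_{e'}$ for some $e'$. Now $\dim N_e=k$ by (1), whereas row $e'$ of $J'$ is a nonzero dependency among at most $k+1$ differentials. So $N_e=N'_{e'}$, and $S'_{e'}$ has $k+1$ variables, none of them dropped. Distinct components of $H$ have distinct spaces, so $e\mapsto e'$ is injective.

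Suppose it is bijective, and identify $e'$ with $e$. The dropped variables then occur in no component, and $|L_1|=d+|E|-|V|=|L|$. Let $T(w)$ and $T'(w)$ denote the sets of components containing $w$ in $H$ and in $H'$. For observed $v$ we have $T'(v)\subseteq T(v)$, because the components of $H$ are closed. For $w\in L_1$, equation (2) and Lemma 6 give $x'_w=\varphi_w(x_{A_w})$, where $A_w=\bigcap_{e\in T'(w)}S_e$.

Let $\Phi$ be the Jacobian of the map $x\mapsto(x_V,(\varphi_w)_{w\in L_1})$. Row $e$ of $J'\Phi$ is a dependency supported in $S_e$. By Lemma 3 it is a multiple, say by $c_e$, of row $e$ of $J$. For the $\mu$ chosen above, $\lambda J=\mu=\mu\Phi=\lambda'J'\Phi$. Hence $\lambda_e=\lambda'_ec_e$, and $c_e\ne0$.

This holds for every $e$, so the hidden columns of $J'\Phi$ are independent, like those of $J$. The square matrix $(\partial\varphi_w/\partial x_u)_{w\in L_1,u\in L}$ is therefore invertible. A nonzero term of its determinant gives a bijection $\pi:L_1\to L$ with $T'(w)\subseteq T(\pi w)$. Both schemes have $(k+1)|E|$ incidences, so all the inclusions are equalities. □

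*Proof of Theorem 5.* (i) By Theorem 3, every dag with scheme $H$ is a minimal causal model, and the scheme of every minimal causal model $D'$ reduces to $H$. So $D'$ is lean iff the reduction deletes no variable. In that case each component $S_e$ of $H$ is the closure of a family $S'$ of $D'$, and $r(S')<|S'|$. By Lemma 3, every dependency supported in $S_e$ is a multiple of row $e$ of $J$, whose support is all of $S_e$. Hence $S'=S_e$.

(ii) A choice of outputs defines a dag with scheme $H$ iff the components can be removed one at a time, each when its output is lonely. Such a sequence is a reverse topological order. Let $C$ be the set of components left by find-outputs. In any complete removal sequence, $S$ must be the first member of $C$ to go, so its output is lonely in $C$. Conversely, we may follow the procedure, remove $S$ with any returned variable as output, and remove the rest in the order and with the outputs given by $D$.

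(iii) Among the families of $Y$ and its non-root ancestors, every variable other than $Y$ occurs at least twice. When $S$ is the family of $Y$, none of these families is ever removed, so only $Y$ can be returned.

(iv) The dags with scheme $H$ that lack $X\to Y$ correspond to the complete removal sequences obeying the stated restriction. A permitted removal remains permitted when other components are removed first. So if one such sequence exists, the process cannot get stuck, whatever choices it makes. □
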